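\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\opt}{T_{\mathrm{opt}}}
\newcommand{\eq}{T_{\mathrm{EQ}}}
\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\tG}{\tilde\Gamma}
\newcommand{\hy}{\hat y}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\paragraph}[1]{\vspace{0.5em}\noindent\textbf{#1}\;}

\begin{document}
\title{The Price of Repairing Spillback: Network Design for Flows Over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Repairing Spillback}
\institute{}
\maketitle

\begin{abstract}
Spillback makes the price of anarchy (PoA) of flows over time unbounded. Israel and Sering asked for algorithms that decide which roads to expand, narrow or close. We study this question for one source, one sink and a known flow amount. A planner may close edges, lower capacities and impose speed limits, and has a budget for additional storage. The resulting equilibria are compared with a quickest flow of the original network.

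If the budget is a $\beta$-fraction of the volume that the network holds in free flow, a polynomial-time algorithm achieves a PoA of at most $1/\sqrt{\beta}+3$ in every network, and no guarantee below $1/\sqrt{\beta}$ is possible. If instead the storage of $k$ of the $m$ edges may be enlarged, it achieves $m/(k+1)+3$.

In contrast, for every fixed $k$ and $\epsilon>0$ it is NP-hard to approximate the completion time of the best design within $(1-\epsilon)m/(k+1)$, and for fixed $\beta<1/2$ within $1/\sqrt{2\beta}-\epsilon$. Both statements also hold without speed limits. If edges can only be closed, the approximation threshold is $(1+o(1))m$ and is attained by keeping a single path.
\end{abstract}

\section{Introduction}

A queue on a road takes up space. Once it reaches the previous junction it also stops drivers who are heading elsewhere. This effect is called \emph{spillback}, and it interacts badly with selfish route choice. Drivers only take a detour when the delay on the direct road has become large enough, and a short road cannot hold a queue that creates such a delay. The jam then grows upstream while the detour stays empty~\cite{daganzo}.

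Sering and Vargas Koch~\cite{svk} made this precise in their model of \emph{Nash flows over time with spillback}. Israel and Sering~\cite{is} studied its \emph{price of anarchy} (PoA), the ratio between the completion times of a worst equilibrium and of a quickest flow. They showed that it is unbounded even for unit capacities and that closing one road can help by an arbitrary factor. They ended by asking for algorithms that find the edges vulnerable to spillback, so that an administration can decide where to add storage and which roads to narrow or close.

We take up this question. We determine how good a guarantee a given budget for storage can buy, we compute designs that attain it, and we show that efficient algorithms cannot certify much better designs even in networks that have almost perfect ones. Our main upper bounds use one measure in addition to the three above, namely speed limits. In the street model of~\cite{svk} a lower speed limit means a larger transit time.

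\paragraph{Related work.}
Flows over time go back to Ford and Fulkerson~\cite{ff}. Their equilibria with point queues, that is, without spillback, originate with Vickrey~\cite{vickrey} and were characterized by Koch and Skutella~\cite{ks}. For existence, uniqueness and long-term behavior see~\cite{ccl,cco,osv}. In that model a planner can enforce a PoA of $\frac{e}{e-1}$ by lowering capacities, as shown by Bhaskar et al.~\cite{bfa}, or by lowering only the inflow rate, as shown by Correa et al.~\cite{cor}. Macko et al.~\cite{macko} and Chen et al.~\cite{chen} characterized the graphs on which closing edges can help. The closest work on budgeted design is by Dahlmeier et al.~\cite{dahl}. They increase capacities in the point queue model in order to minimize the steady-state travel time, give algorithms for series-parallel graphs and prove that the required budget is hard to approximate in general.

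Much less is known with spillback. Equilibria exist~\cite{svk}, but they need not reach a steady state~\cite{ziemke}. The upper bound stated in~\cite{is} for saturated graphs depends on the smallest spillback factor that occurs in any equilibrium. We are not aware of a design algorithm with a guarantee, or of an inapproximability result, for this model.

For static routing, Roughgarden and Tardos~\cite{rt} introduced resource augmentation bounds. Roughgarden~\cite{rough} proved by a reduction from disjoint paths that keeping all edges is an optimal approximation algorithm for edge removal. His theorem is the model for our hardness results, although with spillback the optimal algorithm keeps a single path. Routing on paths of nearly equal length has been studied for communication networks~\cite{banner}, and equalizing path lengths by longest-path potentials is a folklore technique from pipelined circuits.

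\paragraph{Contribution and outline.}
Section~\ref{sec:model} defines the model and the design problem. The PoA of a design is always measured against the quickest flow of the original network, and the design may depend on the flow amount. We consider two separate budgets. Either the added storage is at most a $\beta$-fraction of the free-flow volume, or at most $k$ of the $m$ edges receive additional storage.

In Section~\ref{sec:lower} we show that the first budget cannot guarantee a PoA below $1/\sqrt\beta$. For fixed $k$ we then show that it is NP-hard to tell whether closing edges brings the PoA down to $1+\epsilon$, or whether every design with $k$ expanded edges has PoA at least $(1-\epsilon)m/(k+1)$. For the first budget the corresponding gap is $1/\sqrt{2\beta}-\epsilon$. These bounds hold for every equilibrium, whether or not it settles.

In Section~\ref{sec:upper} we compute designs with speed limits whose PoA is at most $1/\sqrt\beta+3$ and $m/(k+1)+3$, respectively. For example, one percent of additional storage suffices for a PoA of $13$ in every network, whatever its size, and does not always suffice for a PoA below $10$. Without speed limits we achieve $m+1$ by closing edges only. We also achieve roughly $2m/(k+1)$ without speed limits if expanding an edge lifts its inflow capacity as well. Section~\ref{sec:conclusion} lists what remains open. Proofs that are only outlined in the main text are given in full in the appendix.

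\section{The Model}\label{sec:model}

We use the model of~\cite{svk} in the notation of~\cite{is}.

\paragraph{Flow dynamics.}
A \emph{network} is a directed graph $G=(V,E)$ with $m$ edges, a source $s$, a sink $t$ and an inflow rate $r_0>0$. Every vertex is reachable from $s$, and no edge enters $s$ or leaves $t$. An edge $e$ has a transit time $\tau_e\ge0$, in- and outflow capacities $\nu^+_e,\nu^-_e>0$ and a storage capacity $\sigma_e>\nu^+_e\tau_e$. Edges leaving $s$ have $\sigma_e=\infty$ and $\nu_e^+>r_0$. Directed cycles have positive transit time, and all finite data are rational. We write $\nu_e:=\min\{\nu_e^+,\nu_e^-\}$. The \emph{length} of a path is its total transit time.

A \emph{flow over time} $f$ consists of bounded, locally integrable rates $f_e^+,f_e^-\ge 0$ that vanish before time $0$. It sends rate $r_0$ out of $s$ and conserves flow at all vertices other than $s$ and $t$. With $F_e^\pm(\xi):=\int_0^\xi f_e^\pm$, the \emph{queue} of $e$ is $z_e(\xi):=F_e^+(\xi-\tau_e)-F_e^-(\xi)$ and its \emph{load} is $d_e(\xi):=F_e^+(\xi)-F_e^-(\xi)$. The edge is \emph{full} if its load has reached $\sigma_e$. The \emph{inflow bound} $b_e^+(\xi)$ is $\min\{f_e^-(\xi),\nu_e^+\}$ if $e$ is full and $\nu_e^+$ otherwise. The \emph{push rate} $b_e^-(\xi)$ is $\nu_e^-$ if $z_e(\xi)>0$ and $\min\{f_e^+(\xi-\tau_e),\nu_e^-\}$ otherwise. An edge with $f_e^-(\xi)<b_e^-(\xi)$ is \emph{throttled}. The flow is \emph{feasible} if the following holds at all times.
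\begin{itemize}
\item \emph{Inflow:} $f_e^+\le b_e^+$ for all edges $e$.
\item \emph{Fair allocation:} every vertex $v$ has a factor $c_v\in(0,1]$ such that $f_e^-=\min\{b_e^-,c_v\nu_e^-\}$ for all edges $e$ entering $v$.
\item \emph{No slack:} if an edge entering $v$ is throttled, then $f_e^+=b_e^+$ for some edge $e$ leaving $v$.
\item \emph{No deadlock:} the full edges contain no directed cycle.
\end{itemize}
Feasible flows satisfy $f_e^-\le\nu_e^-$, $z_e\ge0$ and $d_e\le\sigma_e$~\cite{svk}.

\paragraph{Nash flows over time.}
Flow that enters $e$ at time $\xi$ waits for $q_e(\xi):=\min\{q\ge0: F_e^-(\xi+\tau_e+q)=F_e^+(\xi)\}$ time units. The \emph{earliest arrival times} of the particle that starts at time $\theta$ are
\[
\ell_s(\theta)=\theta,\qquad \ell_v(\theta)=\min_{e=uv}\ \ell_u(\theta)+\tau_e+q_e(\ell_u(\theta)).
\]
Edges attaining the minimum are \emph{active} for $\theta$. A feasible flow is a \emph{Nash flow over time} if, for every edge $e=uv$, almost every $\xi$ with $f_e^+(\xi)>0$ equals $\ell_u(\theta)$ for some $\theta$ for which $e$ is active.

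We use the following facts from~\cite{svk}. Nash flows over time exist. Their functions $\ell_v$ are non-decreasing and Lipschitz continuous. For all $e=uv$ and all $\theta\ge0$,
\begin{equation}\label{eq:x}
x_e(\theta):=F_e^+(\ell_u(\theta))=F_e^-(\ell_v(\theta)),
\end{equation}
and $x(\theta)$ is a static $s$-$t$ flow of value $r_0\theta$. Hence, for almost all $\theta>0$, all $\ell_v$ and $x_e$ are differentiable, $x'(\theta)$ is a static $s$-$t$ flow of value $r_0$, and
\begin{equation}\label{eq:xp}
x_e'(\theta)=f_e^+(\ell_u(\theta))\,\ell_u'(\theta)=f_e^-(\ell_v(\theta))\,\ell_v'(\theta).
\end{equation}
We call such $\theta$ \emph{regular}. We never assume that a Nash flow is unique or that it consists of phases.

\paragraph{Games, optimal flows and designs.}
A \emph{temporal routing game} $\Gamma$ is a network together with a flow amount $M>0$. A Nash flow $f$ has \emph{completion time} $T_f:=\ell_t(M/r_0)$, and $\eq(\Gamma)$ is the supremum of $T_f$ over all Nash flows. The completion time $\opt=\opt(\Gamma)$ of a quickest flow does not depend on the storage capacities. By~\cite{ff} it is determined by
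\begin{equation}\label{eq:opt}
M=\max\Big\{\opt\cdot|y|-\sum_{e}\tau_ey_e\ :\ y\text{ static $s$-$t$ flow},\ y\le\nu,\ |y|\le r_0\Big\}.
\end{equation}
Both $\opt$ and a maximizer can be computed in polynomial time~\cite{bdk}.

\begin{definition}[Design]
A \emph{design} for $\Gamma$ is a temporal routing game $\tG$ on a subgraph of $G$, with the same $s$, $t$, $r_0$ and $M$, whose parameters satisfy $\tilde\nu_e^\pm\le\nu_e^\pm$ and $\tilde\tau_e\ge\tau_e$. An edge is \emph{expanded} if $\tilde\sigma_e>\sigma_e$, and the \emph{added storage} is the sum of $\tilde\sigma_e-\sigma_e$ over the expanded edges. The price of anarchy of the design is $\poa(\tG\mid\Gamma):=\eq(\tG)/\opt(\Gamma)$.
\end{definition}

So a design closes, narrows, slows down and expands edges. It must satisfy $\tilde\sigma_e>\tilde\nu_e^+\tilde\tau_e$ like every network, so a speed limit creates no storage. By~\eqref{eq:opt} we have $\eq(\tG)\ge\opt(\tG)\ge\opt(\Gamma)$. A bound on $\poa(\tG\mid\Gamma)$ is therefore also an approximation ratio with respect to the best design.

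We measure added storage relative to the \emph{free-flow volume}
\[
W(\Gamma):=\sum_{e\in E}\nu_e\tau_e .
\]
Each term is smaller than the storage that the edge already has.

\paragraph{Further notation.}
The following two lemmas collect the basic properties of Nash flows that we need. They are proved in Appendix~\ref{app:model}.

\begin{lemma}\label{lem:basic}
Let $f$ be a Nash flow over time, $\theta$ regular and $e=uv$.
\begin{enumerate}
\item[(i)] If $x_e'(\theta)>0$, then $\ell_v(\theta)\ge\ell_u(\theta)+\tau_e$. In particular, $x'(\theta)$ is acyclic.
\item[(ii)] If $\ell_v(\theta)>\ell_u(\theta)+\tau_e$ and $e$ is not throttled at time $\ell_v(\theta)$, then $x_e'(\theta)=\nu_e^-\ell_v'(\theta)$.
\item[(iii)] If $G$ is acyclic, then $\ell_v(0)$ is the length of a shortest $s$-$v$ path.
\end{enumerate}
\end{lemma}

For regular $\theta\le M/r_0$ we decompose $x'(\theta)$ into simple $s$-$t$ paths, greedily and in a fixed order, so that the weights $x'_P(\theta)$ are measurable. A \emph{traveler} is a pair $(\theta,P)$ with $x_P'(\theta)>0$. The weights define a measure on the travelers, with total \emph{mass} $M$. A traveler passes a vertex $v$ of $P$ at time $\ell_v(\theta)\in[0,T_f]$ and spends $\ell_v(\theta)-\ell_u(\theta)\ge\tau_e$ time units on an edge $e=uv$ of $P$. Since every $\ell_v$ is non-decreasing, travelers never overtake each other.

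\begin{lemma}\label{lem:travelers}
Let $f$ be a Nash flow over time and $e$ an edge.
\begin{enumerate}
\item[(i)] The travelers that leave $e$ during an interval $I$ have mass at most $\nu_e^-|I|$.
\item[(ii)] The time spent on $e$, integrated over all travelers, is at most $\sigma_eT_f$.
\end{enumerate}
\end{lemma}

Part (ii) is Little's law.

\section{Lower Bounds for Network Design}\label{sec:lower}

All networks of this section depend on an integer $g\ge3$. The only edge leaving $s$ is the \emph{entry edge}, with $\tau=0$, $\nu^-=r_0$, $\nu^+=2r_0$ and $\sigma=\infty$. Every other edge is given by a \emph{capacity} $\nu$ and a transit time $\tau\ge1$, and has
\[
\nu^-=\nu,\qquad \nu^+=(1+\tfrac1g)\,\nu,\qquad \sigma=(1+\tfrac2g)\,\nu\tau\le3\nu\tau.
\]
The finite storage capacities thus sum to $(1+\frac2g)W$. The results below would not change if $\beta$ referred to this sum instead of $W$.

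\paragraph{A budget on the added storage.}
A \emph{highway network} has $r_0=g$, an entry edge $sv_1$ and a path $v_1,\dots,v_g$. The edge $v_jv_{j+1}$ has capacity $g-j$ and transit time $K$. From every $v_j$ an \emph{exit} leads to $t$. The exits are internally disjoint subnetworks, and exit $j$ ends in a single edge $e_j$ of capacity $1$.

Travelers who leave the highway early have to wait in their exit for those who leave it late. Using $\kappa$ exits at once therefore takes about $K\kappa^2/2$ units of storage. As this is convex in $\kappa$, alternating between exits does not help.

\begin{lemma}\label{lem:highway}
Consider a design for a highway network. Suppose that the edges of the exits that lie on simple $s$-$t$ paths have total storage at most $B$. Then every Nash flow $f$ of the design satisfies $M/T_f\le1+\sqrt{2B/K}$.
\end{lemma}

\begin{theorem}\label{thm:volume-lower}
For all $\beta,\epsilon>0$ there is a game $\Gamma$ such that every Nash flow $f$ of every design with added storage at most $\beta W(\Gamma)$ satisfies $T_f\ge(1/\sqrt\beta-\epsilon)\,\opt(\Gamma)$.
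\end{theorem}

\begin{proof}
Let every exit be a single edge with transit time $1$, and let $K=g$ and $M=g^3K$. All $s$-$t$ paths have length at most $gK$. Sending rate $1$ through every exit shows that $\opt\le M/g+gK=(1+\frac1g)M/g$.

We have $W=Kg(g-1)/2+g\le Kg^2/2$, so Lemma~\ref{lem:highway} applies with $B=\beta Kg^2/2+3K$. It gives
\[
\frac{T_f}{\opt}\ge\frac{g}{(1+\frac1g)\big(1+\sqrt{\beta g^2+6}\big)},
\]
and the right-hand side tends to $1/\sqrt\beta$ as $g\to\infty$. \qed
\end{proof}

\paragraph{Hiding a good design.}
The problem \textsc{2DP} asks whether a directed graph with four distinct terminals contains vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. It is NP-complete~\cite{fhw}. We turn an instance into a \emph{gadget} with start $s_1$ and end $t_2$. Delete all edges entering $s_1$ or leaving $t_2$, add an edge $s_1t_2$ and a \emph{delay edge} $t_1s_2$, and delete the vertices that are not reachable from $s_1$. We may assume that $t_1$ is reachable.

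The $N\ge1$ edges other than the delay edge are \emph{ordinary}. In a gadget with capacity $\nu$ and \emph{delay} $\Delta$, all edges have capacity $\nu$, the ordinary edges have transit time $1$, and the delay edge has transit time $\Delta+1$. A simple $s_1$-$t_2$ path through the delay edge exists if and only if the instance is a yes-instance. In a no-instance the storage of the delay edge is therefore useless. Placing a gadget in every exit of a highway network gives the following result.

\begin{theorem}\label{thm:volume-hard}
Fix $\beta,\epsilon>0$. An instance of \textsc{2DP} can be transformed in polynomial time into a game $\Gamma$ with the following properties.
\begin{itemize}
\item For a yes-instance, some design that only closes edges has $\poa(\tG\mid\Gamma)\le1+\epsilon$.
\item For a no-instance, every Nash flow $f$ of every design with added storage at most $\beta W(\Gamma)$ has $T_f\ge(1/\sqrt{2\beta}-\epsilon)\,\opt(\Gamma)$.
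\end{itemize}
\end{theorem}

\paragraph{A budget on the number of expanded edges.}
For this budget we obtain the optimal leading constant.

\begin{theorem}\label{thm:count-hard}
Fix an integer $k\ge0$ and $\epsilon>0$. An instance of \textsc{2DP} can be transformed in polynomial time into a game $\Gamma$ with $m$ edges and the following properties.
\begin{itemize}
\item For a yes-instance, some design that only closes edges has $\poa(\tG\mid\Gamma)\le1+\epsilon$.
\item For a no-instance, every Nash flow $f$ of every design with at most $k$ expanded edges has $T_f\ge(1-\epsilon)\frac{m}{k+1}\,\opt(\Gamma)$. This remains true if all parameters of these $k$ edges may be chosen freely.
\end{itemize}
\end{theorem}

A gap of almost $m$ leaves no room for one gadget per route. We therefore join two highways by $g^2$ edges of capacity $1$ that share only $2g$ gadgets. In a yes-instance the gadgets give all $g^2$ routes the same length. In a no-instance a change of route in one direction forces a long pause, since otherwise travelers would overtake each other. We deduce that the average throughput is at most $1+o(1)$. Finally, we put $k+1$ copies in series, so that one of them contains no expanded edge.

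The no-instances show, without any complexity assumption, that $k$ expanded edges cannot guarantee a PoA below $(1-\epsilon)m/(k+1)$.

We know of no efficient way to evaluate $\eq$ for a given design. We therefore require a \emph{$\rho$-approximation algorithm} to return a design within the budget together with an upper bound on its value $\eq$, where this bound is at most $\rho$ times the infimum of $\eq$ over all designs within the budget. All algorithms in Section~\ref{sec:upper} are of this kind. Comparing the returned bound with $\opt$ separates the two cases of Theorems~\ref{thm:volume-hard} and~\ref{thm:count-hard}.

\begin{corollary}\label{cor:hard}
Fix $k\ge0$, $0<\beta<1/2$ and $\epsilon>0$. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $(1-\epsilon)\frac m{k+1}$-approximation algorithm for designs with at most $k$ expanded edges, and no polynomial-time $(1/\sqrt{2\beta}-\epsilon)$-approximation algorithm for designs with added storage at most $\beta W$. The same holds if speed limits, narrowing or both are forbidden.
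\end{corollary}

\section{Upper Bounds for Network Design}\label{sec:upper}

We first identify networks in which spillback cannot do harm. We then show that every quickest flow contains a large part that can be turned into such a network at little cost.

\subsection{Balanced Networks}

A network is \emph{balanced} if there are potentials $\pi_v$ with $\pi_s=0$ and $\pi_v-\pi_u=\tau_e$ for every edge $e=uv$. A balanced network is acyclic. Balance alone does not give good equilibria. If two parallel edges have equal length and $\nu^+=\nu^-$, all particles may choose the same edge and block its tail. A small excess of inflow capacity rules this out.

\begin{lemma}\label{lem:balanced}
Let $\Gamma$ be a game on a balanced network and let $0<R\le r_0$. Suppose that every $s$-$t$ cut has total outflow capacity at least $R$, and that every edge satisfies $\nu_e^+>\nu_e^-$ or $\nu_e^+\ge R$. Then $\eq(\Gamma)\le\pi_t+M/R$.
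\end{lemma}

The proof is a maximum principle. Consider the vertices that lag furthest behind the schedule $\pi_v+r_0\theta/R$, at a moment when this lag sets a new record. No flow leaves this set, and none of its vertices is blocked. Hence all edges entering it operate at capacity, and the lag cannot be growing.

From now on let $y$ be a maximizer in~\eqref{eq:opt}. Removing flow from a cycle, or from an $s$-$t$ path longer than $\opt$, would increase the objective. So the support of $y$ is acyclic and all its $s$-$t$ paths have length at most $\opt$. Moreover, $r_0\ge|y|\ge M/\opt$.

A \emph{subflow} is a static $s$-$t$ flow $\hy\le y$ of positive value. Let $(\hat V,\hat E)$ be its support and let $\pi_v$ be the length of a longest $s$-$v$ path in it. We define the \emph{waste} and the \emph{cycle rank} of $\hy$ by
\[
\omega(\hy):=|\hy|\,\pi_t-\sum_e\tau_e\hy_e,\qquad \mu(\hy):=|\hat E|-|\hat V|+1 .
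\]

\begin{lemma}\label{lem:design}
From a rational subflow $\hy$ of value $|y|/\alpha$ one can compute in polynomial time a design with $\poa(\tG\mid\Gamma)\le\alpha+\frac32$. It has at most $\mu(\hy)$ expanded or slowed edges and added storage at most $\omega(\hy)$.
\end{lemma}

\begin{proof}
Close all edges outside $\hat E$. For $e=uv\in\hat E$ let $a_e:=\pi_v-\pi_u-\tau_e\ge0$ and set
\[
\tilde\tau_e:=\tau_e+a_e,\qquad \tilde\nu_e^+:=\hy_e,\qquad \tilde\nu_e^-:=\frac{\alpha}{\alpha+1/2}\,\hy_e,\qquad \tilde\sigma_e:=\sigma_e+a_e\hy_e,
\]
except that edges leaving $s$ keep their inflow capacity. This is a design, because $\tilde\sigma_e>\hy_e\tau_e+a_e\hy_e=\hy_e\tilde\tau_e$. It is balanced and has $\tilde\nu^+_e>\tilde\nu^-_e$ on all edges. The outflow capacities form an $s$-$t$ flow of value $R:=|y|/(\alpha+\frac12)\le r_0$. Lemma~\ref{lem:balanced} gives $\eq(\tG)\le\pi_t+M/R\le(\alpha+\frac32)\opt$.

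Every vertex in $\hat V\setminus\{s\}$ has an entering edge with $a_e=0$, so at most $\mu(\hy)$ edges have $a_e>0$. By flow conservation, $\sum_ea_e\hy_e=\omega(\hy)$. \qed
\end{proof}

\subsection{Choosing the Subflow}

\paragraph{Small waste.}
We decompose $y$ into paths, longest first, and keep a window of consecutive paths. The order matters. A union of paths may contain new paths that are longer than all of its members, and this order prevents it.

\begin{lemma}\label{lem:waste}
For rational $\alpha>1$ one can compute in polynomial time a subflow $\hy$ of value $|y|/\alpha$ with $\omega(\hy)\le W(\Gamma)/(\alpha-1)^2$.
\end{lemma}

\begin{proof}
Repeatedly take a longest $s$-$t$ path in the support of the remaining flow and remove as much flow from it as possible. As the support is acyclic, this takes polynomial time. It yields at most $m$ paths, of non-increasing length. Assign to them consecutive half-open intervals of $[0,|y|)$ whose sizes are their flow values, and let $h(\xi)$ be the length of the path at position $\xi$. Then $h$ is a non-negative, non-increasing step function with $\int h=\sum_e\tau_ey_e\le W$.

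Let $p:=|y|/\alpha$. For $a\in[0,|y|-p]$, the positions in $[a,a+p)$ define a subflow of value $p$. Its support contains the path at position $a$, and lies in the support of the flow that remained when this path was chosen. Its longest path therefore has length $h(a)$, and its waste is
\[
\omega(a)=\int_a^{a+p}\big(h(a)-h(\xi)\big)\,\mathrm d\xi .
\]
We claim that
\begin{equation}\label{eq:avg}
\int_0^{|y|-p}a\,\omega(a)\,\mathrm da\le\frac{p^2}2\int_0^{|y|}h(\xi)\,\mathrm d\xi .
\end{equation}
Both sides are linear in $h$, and $h$ is a non-negative combination of indicator functions of intervals $[0,b)$. For such a function, $\omega(a)=a+p-b$ if $b-p<a<b$, and $\omega(a)=0$ otherwise. The left-hand side is then at most $bp^2/2$, which proves~\eqref{eq:avg}.

The function $\omega$ is non-decreasing on every step of $h$, so it attains its minimum at the left end of one of the at most $m$ steps. By~\eqref{eq:avg} this minimum is at most $p^2W/(|y|-p)^2=W/(\alpha-1)^2$. \qed
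\end{proof}

\paragraph{Small cycle rank.}
Two paths can cross many times, so it is not enough to keep few paths. We use basic solutions instead.

\begin{lemma}\label{lem:rank}
Let $k\ge0$ be an integer and $\alpha:=\lfloor m/(k+1)\rfloor+1$. One can compute in polynomial time a subflow $\hy$ of value $|y|/\alpha$ with $\mu(\hy)\le k$.
\end{lemma}

\begin{proof}
Let $y^1:=y$. For $i=1,\dots,\alpha$ let $\hy^i$ be a vertex of the non-empty polytope of $s$-$t$ flows of value $|y|/\alpha$ that are bounded by $y^i$, and let $y^{i+1}:=y^i-\hy^i$. By total unimodularity, a common denominator of $y$ and $|y|/\alpha$ serves for all these flows, so the computation is polynomial.

Call $e$ \emph{exhausted} in round $i$ if $\hy^i_e=y_e^i>0$. The other edges in the support of $\hy^i$ contain no undirected cycle, since flow could be pushed around it in both directions. So they form a forest, and $\mu(\hy^i)$ is at most the number of edges exhausted in round $i$. Every edge is exhausted at most once. Hence some round has $\mu(\hy^i)\le m/\alpha<k+1$. \qed
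\end{proof}

We can now prove the main upper bounds.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be any temporal routing game, $\beta>0$ rational and $k\ge0$ an integer. Using speed limits, one can compute in polynomial time
\begin{enumerate}
\item[(i)] a design with added storage at most $\beta W(\Gamma)$ and $\poa(\tG\mid\Gamma)\le1/\sqrt\beta+3$,
\item[(ii)] a design with at most $k$ expanded edges and $\poa(\tG\mid\Gamma)\le\frac m{k+1}+3$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), choose a rational $\alpha$ between $1/\sqrt\beta+1$ and $1/\sqrt\beta+\frac32$ and combine Lemmas~\ref{lem:waste} and~\ref{lem:design}. For (ii), combine Lemmas~\ref{lem:rank} and~\ref{lem:design}. \qed
\end{proof}

By Theorem~\ref{thm:volume-lower}, part (i) is optimal up to the additive constant. By Theorem~\ref{thm:count-hard}, the leading term of part (ii) is optimal for every fixed $k$, both as a bound on the PoA and, unless $\mathrm P=\mathrm{NP}$, as an approximation ratio.

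\subsection{Designs without Speed Limits}

Without speed limits, the delays that equalize the paths have to come from queues. We can control these queues if expanding an edge switches off its spillback completely. To \emph{turn $e$ into a point queue} means to set $\tilde\sigma_e=\infty$ and $\tilde\nu_e^+=2r_0$ while keeping $\tilde\nu_e^-\le\nu_e$. This goes beyond Definition~1, as it may raise the inflow capacity. It does not decrease $\opt$, and Theorem~\ref{thm:count-hard} covers it.

\begin{theorem}\label{thm:nolimits}
For every game $\Gamma$ and integer $k\ge0$, the following can be achieved in polynomial time without changing any transit time.
\begin{enumerate}
\item[(i)] Closing all edges except those of one path gives $\poa(\tG\mid\Gamma)\le m+1$.
\item[(ii)] Closing and narrowing edges and turning at most $k$ edges into point queues gives
$\poa(\tG\mid\Gamma)\le\big(\sqrt{2m/(k+1)+1}+\sqrt2\,\big)^2$.
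\end{enumerate}
\end{theorem}

Part (i) follows from Lemma~\ref{lem:balanced}. Together with Corollary~\ref{cor:hard} it shows that the problem of removing Braess edges has approximation threshold $(1+o(1))m$. For part (ii) we take a subflow of cycle rank at most $k/2$ and turn all edges that leave a branching vertex into point queues. Then no edge is ever throttled, and we bound the queues with the logarithmic estimate of~\cite{bfa,cor}.

\section{Conclusions}\label{sec:conclusion}

The damage done by spillback can be limited with little additional storage. When speed limits are available, a $\beta$-fraction of the free-flow volume buys a worst-case PoA of $1/\sqrt\beta+O(1)$, independently of the network. The storage has to be spread out, however, since a fixed number of expanded edges leaves a PoA that is linear in $m$.

Several questions remain open. We do not know whether Theorem~\ref{thm:main} holds without speed limits when expansions only add storage. For the budget $\beta$, the best approximation ratio lies between $1/\sqrt{2\beta}$ and $1/\sqrt\beta+3$. Our hardness proofs need directed cycles, so acyclic or planar networks might admit better approximations. Finally, our designs depend on $M$ and serve one source and one sink. It would be useful to have guarantees for unknown demand and for several commodities.

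\appendix

\section{Proofs of Section~\ref{sec:model}}\label{app:model}

\begin{proof}[of Lemma~\ref{lem:basic}]
(i) Suppose that $\ell_v(\theta)<\ell_u(\theta)+\tau_e$. For $\theta_1<\theta<\theta_2$ close to $\theta$, continuity, \eqref{eq:x} and $z_e\ge0$ give
\[
x_e(\theta_2)=F_e^-(\ell_v(\theta_2))\le F_e^-(\ell_u(\theta_1)+\tau_e)\le F_e^+(\ell_u(\theta_1))=x_e(\theta_1).
\]
Hence $x_e'(\theta)=0$. Acyclicity follows because cycles have positive length.

(ii) If $\ell_v'(\theta)=0$, both sides vanish by~\eqref{eq:xp}. Otherwise, every $\theta_2>\theta$ close to $\theta$ satisfies
\[
\ell_u(\theta_2)+\tau_e<\ell_v(\theta)<\ell_v(\theta_2)\le\ell_u(\theta_2)+\tau_e+q_e(\ell_u(\theta_2)).
\]
The minimality of $q_e$ yields $F_e^-(\ell_v(\theta))<F_e^+(\ell_u(\theta_2))\le F_e^+(\ell_v(\theta)-\tau_e)$. So $e$ has a queue at time $\ell_v(\theta)$. Since it is not throttled, $f_e^-(\ell_v(\theta))=\nu_e^-$, and~\eqref{eq:xp} gives the claim.

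(iii) In an acyclic graph the flow $x(0)$ of value $0$ vanishes. Thus $F_e^+(\ell_u(0))=0$ and $q_e(\ell_u(0))=0$ for all edges $e=uv$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:travelers}]
Let $e=uv$. The travelers that use $e$ and start in $[\theta_1,\theta_2]$ have mass $x_e(\theta_2)-x_e(\theta_1)$.

(i) We may assume that $I$ is closed. The starting times with $\ell_v(\theta)\in I$, if there are any, form an interval $[\theta_1,\theta_2]$. The mass is $F_e^-(\ell_v(\theta_2))-F_e^-(\ell_v(\theta_1))\le\nu_e^-|I|$.

(ii) Fix a time $\xi$. The starting times with $\ell_u(\theta)\le\xi\le\ell_v(\theta)$, if there are any, form an interval $[\theta_1,\theta_2]$. So the travelers that are on $e$ at time $\xi$ have mass $F_e^+(\ell_u(\theta_2))-F_e^-(\ell_v(\theta_1))\le d_e(\xi)\le\sigma_e$. Now integrate over $\xi\in[0,T_f]$. \qed
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

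The yes-cases below use Lemma~\ref{lem:balanced}, whose proof in Appendix~\ref{app:upper} relies only on Section~\ref{sec:model}.

\begin{proof}[of Lemma~\ref{lem:highway}]
Fix a regular $\theta\le M/r_0$. By~\eqref{eq:xp} we have $\ell_t'(\theta)>0$ and $\varphi_j:=x'_{e_j}(\theta)/\ell_t'(\theta)\in[0,1]$, where $\varphi_j:=0$ if $e_j$ is closed. Let $\kappa:=\sum_j\varphi_j=r_0/\ell_t'(\theta)$, and let $J$ be the largest index with $\varphi_J>0$.

Lemma~\ref{lem:basic}(i), applied along a flow-carrying path through exit $J$, shows that $\ell_t(\theta)-\ell_{v_j}(\theta)\ge(J-j)K$ for $j\le J$. The left-hand side is the time that a traveler starting at $\theta$ spends in exit $j$ if it uses that exit. Furthermore,
\[
\sum_{j\le J}\varphi_j\,(J-j)\ge\sum_{j<j'}\varphi_j\varphi_{j'}=\frac12\Big(\kappa^2-\sum_j\varphi_j^2\Big)\ge\frac{\kappa^2-\kappa}2 .
\]
We multiply by $K\ell_t'(\theta)$, integrate and apply Lemma~\ref{lem:travelers}(ii). This gives
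\[
B\,T_f\ge\frac K2\int_0^{M/r_0}\Big(\frac{r_0^2}{\ell_t'(\theta)}-r_0\Big)\mathrm d\theta\ge\frac K2\Big(\frac{M^2}{T_f}-M\Big),
\]
where the last step uses the Cauchy--Schwarz inequality and $\int_0^{M/r_0}\ell_t'\le T_f$. Hence $\frac M{T_f}\big(\frac M{T_f}-1\big)\le 2B/K$, which implies the claim. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:volume-hard}]
Take a highway network with $K=gN$ and $M=g^3K$. Exit $j$ is a gadget with capacity $1$ and delay $(g-j)K$, followed by an edge $e_j$ with transit time $1$. Every simple $s$-$t$ path has length at most $(g-1)K+N+2\le gK$, and each exit can carry rate $1$. Hence $M/g\le\opt\le(1+\frac1g)M/g$.

For a yes-instance, keep the same simple path through the delay edge in every gadget and close all other gadget edges. The result is balanced and has minimum cut $g$. Lemma~\ref{lem:balanced} with $R=g$ gives $\eq\le gK+M/g\le(1+\frac1g)\opt$.

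For a no-instance, no simple $s$-$t$ path contains a delay edge. The other edges of the exits have total storage at most $3g(N+1)\le6K$. We also have $W=Kg(g-1)+g(N+2)\le Kg^2$. Lemma~\ref{lem:highway} with $B=K(\beta g^2+6)$ yields
\[
\frac{T_f}{\opt}\ge\frac g{(1+\frac1g)\big(1+\sqrt{2\beta g^2+12}\big)} .
\]
Both claims follow for a sufficiently large constant $g=g(\beta,\epsilon)$. \qed
\end{proof}

For Theorem~\ref{thm:count-hard} we borrow the notion of rate and burst from network calculus~\cite{cruz}. A set of travelers is \emph{$(\rho,\gamma)$-bounded at $v$} if, for every interval $I$, its members with $\ell_v(\theta)\in I$ have mass at most $\rho|I|+\gamma$.

\begin{lemma}\label{lem:burst}
Let $\gamma>0$ and let $\Omega_1,\dots,\Omega_g$ be sets of travelers that are $(\rho,\gamma)$-bounded at $v$. Suppose that $\ell_v(\theta')\ge\ell_v(\theta)+g^2\gamma$ whenever $(\theta,P)\in\Omega_j$ and $(\theta',P')\in\Omega_{j'}$ with $\theta\le\theta'$ and $j<j'$. Then the union of the sets is $(\rho+\frac1g,\,g\gamma)$-bounded at $v$.
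\end{lemma}

\begin{proof}
First let $|I|<g^2\gamma$. Consider $(\theta,P)\in\Omega_j$ and $(\theta',P')\in\Omega_{j'}$ with $j<j'$ and $\ell_v(\theta),\ell_v(\theta')\in I$. The assumption forces $\theta>\theta'$, and hence $\ell_v(\theta)\ge\ell_v(\theta')$. So the times of the different sets lie in subintervals of $I$ with disjoint interiors, and the total mass is at most $\rho|I|+g\gamma$.

An arbitrary interval $I$ splits into $\lfloor|I|/(g^2\gamma)\rfloor+1$ intervals shorter than $g^2\gamma$. Its mass is therefore at most $\rho|I|+|I|/g+g\gamma$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:count-hard}]
Let $g=CN$, where $C\ge9$ is an integer depending only on $\epsilon$. Terms $o(1)$ tend to $0$ as $C\to\infty$, uniformly in $N$. Set $K_1:=4g^{13}$ and $K_2:=2g^6$.

\emph{Construction.} A \emph{block} leads from $u_1$ to $w_g$ and consists of
\begin{itemize}
\item an \emph{upper highway} $u_1,\dots,u_g$, whose edges have capacity $g^2$ and transit time $K_1$,
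\item for every $i$, a gadget from $u_i$ to a vertex $u_i'$ with capacity $g$ and delay $(g-i)K_1$,
\item for all $i$ and $j$, a \emph{connector} edge $u_i'w_j'$ with capacity $1$ and transit time $1$,
\item for every $j$, a gadget from $w_j'$ to $w_j$ with capacity $g$ and delay $(j-1)K_2$,
\item a \emph{lower highway} $w_1,\dots,w_g$, whose edges have capacity $g^2$ and transit time $K_2$.
\end{itemize}
The game $\Gamma$ consists of the entry edge followed by $k+1$ blocks in series, with $r_0=g^2$ and $M=(k+1)g^{18}$. The number of edges is
\[
m\le(k+1)\big(g^2+2g(N+2)\big)=(1+o(1))(k+1)g^2 .
\]
A simple path through a block has length at most $g(K_1+K_2)+2N+3\le g^{15}$. Sending rate $1$ over every connector gives a feasible static flow of value $g^2$. Hence
\[
M/g^2\le\opt\le M/g^2+(k+1)g^{15}=(1+\tfrac1g)\,M/g^2 .
\]

\emph{Yes-instances.} Keep the same simple path through the delay edge in every gadget and close all other gadget edges. In each block, all $u_i'$ then have the same distance from $u_1$, and so do all $w_j'$. The path through the gadget at $w_j$ is $K_2$ longer than the one at $w_{j-1}$, which matches the lower highway. So the design is balanced. Its minimum cut is $g^2$, and Lemma~\ref{lem:balanced} gives $\eq\le(1+\frac1g)M/g^2\le(1+\frac1g)\opt$.

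\emph{No-instances.} Let $f$ be a Nash flow of a design in which $k$ edges have arbitrary parameters and no other edge is expanded. Fix a block that contains none of these $k$ edges. In this block no capacity or storage has grown and no transit time has shrunk. Every traveler crosses the block on exactly one connector and uses no delay edge.

Let $X_1$ consist of the connectors and the ordinary gadget edges of the block, and let $X_2$ consist of $X_1$ and the lower highway. The storage of $X_1$ is at most $3(g^2+2g^2N)\le g^3$, and that of $X_2$ is at most $g^3+3g^3K_2\le g^{10}$. Call a traveler \emph{punctual} if it spends at most $g^4$ time units on $X_1$ and at most $g^{11}$ on $X_2$. By Lemma~\ref{lem:travelers}(ii) and Markov's inequality, the other travelers have mass at most $2T_f/g$. Let $\Omega_{ij}$ be the set of punctual travelers that use the connector $u_i'w_j'$, and let $\Omega_i:=\bigcup_j\Omega_{ij}$.

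We first fix $i$. A member of $\Omega_{ij}$ leaves its connector at most $g^4$ time units after passing $u_i'$. By Lemma~\ref{lem:travelers}(i), the set $\Omega_{ij}$ is $(1,g^4)$-bounded at $u_i'$. Let $\theta\le\theta'$ be the starting times of members of $\Omega_{ij}$ and $\Omega_{ij'}$ with $j<j'$. The first traveler reaches $w_{j'}$ along the lower highway, and the second gets there from $u_i'$ within $X_1$. Thus
\[
\ell_{u_i'}(\theta')+g^4\ge\ell_{w_{j'}}(\theta')\ge\ell_{w_{j'}}(\theta)\ge\ell_{u_i'}(\theta)+K_2 .
\]
Since $K_2-g^4\ge g^2\cdot g^4$, Lemma~\ref{lem:burst} shows that $\Omega_i$ is $(1+\frac1g,g^5)$-bounded at $u_i'$.

The members of $\Omega_i$ travel from $u_i$ via $u_i'$ to $w_g$ within $X_2$, and hence in at most $g^{11}$ time units. It follows that $\Omega_i$ is $(1+\frac1g,3g^{11})$-bounded at $w_g$. Now let $\theta\le\theta'$ be the starting times of members of $\Omega_i$ and $\Omega_{i'}$ with $i<i'$. The second traveler continues from $u_i$ along the upper highway, so
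\[
\ell_{w_g}(\theta')\ge\ell_{u_i}(\theta')+K_1\ge\ell_{u_i}(\theta)+K_1\ge\ell_{w_g}(\theta)-g^{11}+K_1 .
\]
Since $K_1-g^{11}\ge g^2\cdot3g^{11}$, Lemma~\ref{lem:burst} shows that the set of all punctual travelers is $(1+\frac2g,3g^{12})$-bounded at $w_g$.

All travelers pass $w_g$ during $[0,T_f]$. Adding those that are not punctual, we obtain $M\le(1+\frac4g)T_f+3g^{12}$. Therefore
\[
T_f\ge(1-o(1))M\ge(1-o(1))\,g^2\,\opt\ge(1-o(1))\frac m{k+1}\,\opt ,
\]
and a sufficiently large $C$ proves the theorem. \qed
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[of Lemma~\ref{lem:balanced}]
Let $f$ be a Nash flow. Define the lag of a vertex and its record by
\[
\lambda_v(\theta):=\ell_v(\theta)-\pi_v-\frac{r_0\theta}R,\qquad
\Lambda(\theta):=\max\{\lambda_v(\vartheta):v\in V,\ 0\le\vartheta\le\theta\}.
\]
The function $\Lambda$ is Lipschitz continuous, and $\Lambda(0)=0$ by Lemma~\ref{lem:basic}(iii). It suffices to show that $\Lambda'\le0$ almost everywhere, since then $\lambda_t(M/r_0)\le0$.

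Suppose that $\theta$ is regular and $\Lambda'(\theta)>0$. The set $U:=\{v:\lambda_v(\theta)=\Lambda(\theta)\}$ is non-empty, as otherwise $\Lambda$ would be constant near $\theta$. For $v\in U$ the function $\Lambda-\lambda_v$ has a minimum at $\theta$. Hence
\[
\ell_v'(\theta)=L:=\frac{r_0}R+\Lambda'(\theta)>\frac{r_0}R\ge1\qquad\text{for all }v\in U .
\]
In particular, $s\notin U$. By Lemma~\ref{lem:basic}(i) and balance, the lag does not decrease along an edge with $x_e'(\theta)>0$. So no such edge leaves $U$.

\emph{Step 1: No edge $e=vw$ with $v\in U$ is full at time $\ell_v(\theta)$.}
First assume that $\nu_e^+>\nu_e^-$. From $\lambda_w(\theta)\le\lambda_v(\theta)$ we get $\ell_w(\theta)\le\ell_v(\theta)+\tau_e$. By~\eqref{eq:x},
\[
d_e(\ell_v(\theta))=F_e^-(\ell_w(\theta))-F_e^-(\ell_v(\theta))\le\nu_e^-\tau_e\le\nu_e^+\tau_e<\sigma_e .
\]
Now assume that $\nu_e^+\ge R$, and let $\vartheta:=\theta-R\tau_e/r_0$. Note that $x_e'\le r_0$ almost everywhere, because $G$ is acyclic. If $\vartheta<0$, then $d_e(\ell_v(\theta))\le x_e(\theta)\le r_0\theta\le R\tau_e$. If $\vartheta\ge0$, then $\lambda_w(\vartheta)\le\Lambda(\theta)=\lambda_v(\theta)$, which means that $\ell_w(\vartheta)\le\ell_v(\theta)$. Hence $d_e(\ell_v(\theta))\le x_e(\theta)-x_e(\vartheta)\le R\tau_e$. In both cases the load is at most $\nu_e^+\tau_e<\sigma_e$.

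\emph{Step 2: No edge entering a vertex $v\in U$ is throttled at time $\ell_v(\theta)$.}
Otherwise, the no-slack condition and Step~1 give an edge $e=vw$ with $f_e^+(\ell_v(\theta))=\nu_e^+$. Then $x_e'(\theta)=\nu_e^+L>0$, so $w\in U$, and~\eqref{eq:xp} gives $x_e'(\theta)\le\nu_e^-L$. We also have $x_e'(\theta)\le r_0<RL$. Thus $\nu_e^+\le\nu_e^-$ and $\nu_e^+<R$, contrary to the assumption.

\emph{Step 3: The contradiction.}
Some edge enters $U$, because all vertices are reachable from $s$. Every edge $e=uv$ entering $U$ has $\lambda_u(\theta)<\lambda_v(\theta)$, that is, $\ell_v(\theta)>\ell_u(\theta)+\tau_e$. By Step~2 and Lemma~\ref{lem:basic}(ii), it carries $x_e'(\theta)=\nu_e^-L>0$. Since no flow leaves $U$, we have $t\in U$, and the edges entering $U$ form an $s$-$t$ cut. Therefore
\[
r_0=L\sum_{e\text{ enters }U}\nu_e^-\ge LR>r_0,
\]
which is impossible. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:nolimits}]
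(i) Decompose $y$ into at most $m$ paths and keep one with flow value $R\ge|y|/m$. A path is balanced, and all its in- and outflow capacities are at least $R$. Lemma~\ref{lem:balanced} gives $\eq\le\opt+M/R\le(m+1)\opt$.

(ii) Apply Lemma~\ref{lem:rank} with $\lfloor k/2\rfloor$ in place of $k$. This gives a subflow $\hy$ with $\mu(\hy)\le k/2$ and value $R=|y|/\alpha$, where $\alpha\le2m/(k+1)+1$. Close all edges outside its support and set $\tilde\nu_e^-:=\hy_e$. Turn every edge whose tail has out-degree at least $2$ in the support into a point queue. The out-degrees of the vertices in $\hat V\setminus\{t\}$ exceed $1$ by $\mu(\hy)$ in total, so there are at most $2\mu(\hy)\le k$ such edges. Let $f$ be a Nash flow of the resulting game.

\emph{No edge is ever throttled.} We prove this for the edges entering a vertex $v\neq s$, in reverse topological order. For $v=t$ it follows from the no-slack condition. For any other $v$, the rate through $v$ is at most $Y_v:=\sum_{e=uv}\hy_e\le r_0$, and it is strictly smaller than $Y_v$ whenever an entering edge is throttled. By the no-slack condition it suffices to show that $b_e^+\ge Y_v$ at all times for every edge $e$ leaving $v$.

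This is clear if $e$ is a point queue. Otherwise $e$ is the only edge leaving $v$, and $f_e^+\le Y_v=\hy_e=\tilde\nu_e^-$. By induction $e$ is never throttled, so it never has a queue and is never full. Thus $b_e^+=\nu_e^+\ge Y_v$.

\emph{Bounding the queues.} For $e=uv$ let $Q_e:=\max\{0,\ell_v-\ell_u-\tau_e\}$. This function is Lipschitz continuous, and $Q_e(0)=0$ by Lemma~\ref{lem:basic}(iii). Consider a regular $\theta$ at which all $Q_e$ are differentiable. If $x_e'>0$, then $\ell_u',\ell_v'>0$ by~\eqref{eq:xp}. We claim that
\[
\hy_eQ_e'=x_e'\Big(1-\frac{\ell_u'}{\ell_v'}\Big)\ \text{ if }x_e'>0,\qquad \hy_eQ_e'\le0\ \text{ if }x_e'=0 .
\]
If $Q_e(\theta)>0$, both statements follow from $x_e'=\hy_e\ell_v'$, which is Lemma~\ref{lem:basic}(ii). If $Q_e(\theta)=0$, then $Q_e'=0$. If in addition $x_e'>0$, then $\ell_v-\ell_u-\tau_e$ vanishes at $\theta$ by Lemma~\ref{lem:basic}(i), and the differentiability of $Q_e$ forces $\ell_u'=\ell_v'$. This proves the claim.

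We bound $1-\ell_u'/\ell_v'$ by $1$ on the edges leaving $s$ and by $\ln(\ell_v'/\ell_u')$ on all other edges. The logarithms telescope along the paths of $x'$. Let $A>1$. With $1+\ln b\le\ln A+b/A$ for $b>0$ and $x_e'/\ell_v'\le\hy_e$, we obtain
\[
\sum_e\hy_eQ_e'\le\sum_{e=sv:\ x_e'>0}x_e'\Big(1+\ln\frac{\ell_t'}{\ell_v'}\Big)\le r_0\ln A+\frac{R\,\ell_t'}A .
\]
We integrate this up to $\theta=M/r_0$. At that point, flow conservation of $\hy$ gives
\[
R\Big(T_f-\frac M{r_0}\Big)=\sum_{e=uv}\hy_e(\ell_v-\ell_u)\le\sum_e\hy_e(\tau_e+Q_e)\le R\,\opt+M\ln A+\frac{R\,T_f}A .
\]
Since $M/r_0\le\opt$ and $M/R\le\alpha\opt$, it follows that $(1-1/A)\,T_f\le(2+\alpha\ln A)\,\opt$. For $A=1+a$ with $a=\sqrt{2/\alpha}$ we conclude that
\[
\frac{T_f}{\opt}\le\frac{(2+\alpha a)(1+a)}a=\big(\sqrt\alpha+\sqrt2\big)^2 ,
\]
as claimed. \qed
\end{proof}

\end{document}
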